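# Dirichlet Weights and the Efficiency of Sieve Empirical Likelihood at Small Bandwidths

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The sieve empirical likelihood estimator for conditional equations is known to be asymptotically efficient when the bandwidth satisfies $h^p\asymp n^{-\eta}$ with $\eta<1/2$. For unbounded restriction functions the known range is smaller and more than four moments are needed. We show that if each window receives its own flat Dirichlet weights, the small-sample bias of the local likelihood scores cancels to every order. With $\alpha>2$ moments, an efficient estimator is then obtained for all $\eta<(\alpha-2)/(\alpha-1)$, and this exponent is sharp for the method. For bounded restriction functions every $\eta<1$ is covered. The estimator is the likelihood maximizer when the restriction function is Lipschitz, and an approximate root of a differenced likelihood equation when it is discontinuous. No continuity with respect to the predictor is assumed.

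Key words: asymptotic efficiency, Bayesian bootstrap, conditional equations, heteroscedasticity, sieve empirical likelihood, small bandwidth

## 1. Introduction

Let $(x_i,y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, with $X\in R^p$. Suppose that $\beta_o\in R^d$ is determined by

$$E[G(Y,X,\beta_o)\mid X]=0, \tag{1}$$

where $G$ is a known function with values in $R^k$. Write $\mu(x,\beta)=E[G(Y,X,\beta)\mid X=x]$. Let $D(x)$ be its derivative at $\beta_o$, and $U(x)$ the conditional covariance matrix of $G(Y,X,\beta_o)$. The efficiency bound of Chamberlain (1987) is

$$V=\{E\,D(X)^\tau U(X)^{-1}D(X)\}^{-1}.$$

Building on LeBlanc & Crowley (1995), Zhang & Gijbels (2003) defined the sieve empirical likelihood (SEL) by adding up weighted local empirical log-likelihoods. Their theorem 3 concerns kernel weights with $h^p\asymp n^{-\eta}$ and conditional moments that are smooth in $x$. It states that the maximizer attains $V$ if $G$ is bounded and $\eta<1/2$. An unbounded $G$ must be Hölder continuous at $\beta_o$ and have $\alpha>4$ moments, and the range is then at best

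$$\eta<\min\left\{\frac{\alpha-4}{\alpha},\ \frac{\alpha-1}{2(\alpha+1)}\right\}. \tag{2}$$

Thus each window must hold many more than $n^{1/2}$ observations.

This restriction has persisted. Kitamura *et al.* (2004) treat differentiable $G$ under conditions that entail $nh^{2p}\to\infty$. The series version of Donald *et al.* (2003) uses $o(n^{1/2})$ constraints. Non-smooth restrictions have been studied by Otsu (2008) and, for minimum distance estimators, by Chen & Pouzo (2009). We know of no published efficiency theorem for a locally weighted empirical likelihood estimator with windows smaller than $n^{1/2}$. The difficulty is that a local score built from $m$ observations has a bias that expands in powers of $1/m$, and averaging over windows does not reduce it.

In this paper the difficulty is removed by the choice of weights. The results are as follows.

(*a*) With independent flat Dirichlet weights in the windows, all powers of $1/m$ disappear from the bias. This holds even if the observations in a window have different distributions.

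(*b*) For Lipschitz $G$ the SEL maximizer is consequently efficient for all $\eta<(\alpha-2)/(\alpha-1)$. For discontinuous $G$ the same range is reached by using difference quotients in the likelihood equation. If all moments are finite, windows of $n^\epsilon$ observations suffice for any $\epsilon>0$.

(*c*) The exponents obtained for Dirichlet weights cannot be increased. With equal weights, efficiency can fail from $\eta=3/4$ onwards, even for a bounded linear $G$.

For the original kernel weights we also enlarge (2) to $\eta<\min\{1/2,(\alpha-2)/(\alpha-1)\}$. None of these results needs linearity, normality or smoothness in $x$, in line with the conjecture of Bickel *et al.* (1993, p. 112) about the theorem of Carroll (1982).

Some related work should be mentioned. Two-step estimators can dispense with smoothness in $x$ (Robinson, 1987; Newey, 1993). They can also avoid own-observation bias by sample splitting (Schick, 1986) or by deleting diagonal terms (Lavergne & Patilea, 2013); see Li *et al.* (2026) for a recent two-step proposal. Our question is what the likelihood itself can achieve. That the leading bias term of empirical likelihood cancels is due to Newey & Smith (2004). Shen & Xu (2026) allow nearly $n^{2/3}$ unconditional constraints, for the ratio statistic at the true value. The weights are those of the Bayesian bootstrap (Rubin, 1981; Newton & Raftery, 1994). Their property (*a*) appears to be new.

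Section 2 defines the estimators and states the cancellation theorem. Section 3 gives the asymptotic results, section 4 some examples and section 5 a discussion. Conditions and proofs are in the appendices. Throughout, $|\cdot|$ is the Euclidean norm, $I(\cdot)$ is an indicator, and

$$m=nh^p,\qquad s=m^{-1/2},\qquad l=\log n,\qquad \rho=sl^3,\qquad g_j(\beta)=G(y_j,x_j,\beta).$$

## 2. Sieve empirical likelihood with Dirichlet weights

### 2.1. Definition

We consider two kinds of weights, both normalized so that $\sum_jw_{ji}=1$.

*Kernel weights:* $w_{ji}\propto K(|x_j-x_i|/h)$.

*Dirichlet weights:* $w_{ji}\propto e_{ji}I(|x_j-x_i|\le h)$. Here the $e_{ji}$ are independent standard exponential variables, drawn once and independently of the data.

The $i$th window is $J_i=\{j:w_{ji}>0\}$. Maximize $\sum_{j\in J_i}w_{ji}\log q_{ji}$ over probability vectors on $J_i$ satisfying $\sum_jq_{ji}g_j(\beta)=0$. By the usual duality (Owen, 2001), minus the local log-likelihood ratio is

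$$L_i(\beta)=\sup_\lambda\sum_{j\in J_i}w_{ji}\log\{1+\lambda^\tau g_j(\beta)\}\in[0,\infty],$$

where $\log t=-\infty$ for $t\le0$. The maximizer $\lambda_i(\beta)$ is called the multiplier, and $q_{ji}(\beta)=w_{ji}/\{1+\lambda_i(\beta)^\tau g_j(\beta)\}$.

Put $L=\sum_iL_i$, so that $-L$ is the log-SEL ratio of Zhang & Gijbels. The *SEL estimator* is any $\hat\beta$ in the parameter space $\mathcal B$ with $L(\hat\beta)\le\inf_{\mathcal B}L+o_p(1)$.

For discontinuous $G$ we use a second estimator. Let $\dot g_j(\beta)$ be the $k\times d$ matrix with columns $l\{g_j(\beta+\mathbf e/l)-g_j(\beta)\}$, where $\mathbf e$ runs through the standard basis of $R^d$. Put

$$\Psi(\beta)=\sum_i\sum_{j\in J_i}q_{ji}(\beta)\,\dot g_j(\beta)^\tau\lambda_i(\beta), \tag{3}$$

with $|\Psi|=\infty$ where this is not uniquely defined. With derivatives in place of $\dot g_j$, (3) would be the gradient of $L$. The *SEL score estimator* $\check\beta$ minimizes $|\Psi(\beta)|$ over $|\beta-\hat\beta|\le\rho$, up to $o_p(n^{1/2})$.

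### 2.2. Cancellation of the bias

An informal calculation suggests the weights. Take a window of $N$ i.i.d. scalar residuals with mean zero, variance one, third moment zero and fifth moment $\mu_5$. Expanding the multiplier gives

$$E\lambda\approx\mu_5\Big\{2\sum_jw_j^3-3\Big(\sum_jw_j^2\Big)^2\Big\}.$$

Equal weights give $-\mu_5/N^2$. For Dirichlet weights, $\sum w_j^2\approx2/N$ and $\sum w_j^3\approx6/N^2$, so this term vanishes. The next theorem shows that all later terms vanish too. In it, the $v_j$ play the role of truncated and centred residuals divided by $m^{1/2}$.

**Theorem 1**

*Let $v_1,\dots,v_N$ be independent random vectors in $R^k$ with mean zero, and let $v_0$ be a fixed vector. Suppose that $|v_j|\le2l^{-10}$ for $0\le j\le N$, and that the eigenvalues of $H=\sum_{j\ge1}Ev_jv_j^\tau$ lie in a fixed compact subset of $(0,\infty)$. Let $(w_0,\dots,w_N)$ be uniform on the simplex and independent of the $v_j$. Let $\hat u$ be the maximizer of least norm of $\sum_{j=0}^Nw_j\log(1+u^\tau v_j)$ over $|u|\le l^4$. Then, for every $A>0$,*

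$$E\,\frac{w_0\hat u}{1+\hat u^\tau v_0}=O(n^{-A}),$$

*uniformly in $N$, $v_0$ and the laws of the $v_j$.*

Apart from the effect of truncation, $q_{ji}\lambda_i$ at $\beta_o$ is therefore unbiased for zero given the $j$th observation. It may be multiplied by any function of that observation, which is why the coarse difference quotient in (3) does no harm.

## 3. Asymptotic properties

The conditions are listed in appendix A. They involve the number $\alpha>2$ of conditional moments and an exponent $\gamma\in[1/2,1]$ of $L_2$-continuity in $\beta$. Lipschitz functions have $\gamma=1$ and indicators have $\gamma=1/2$.

### 3.1. Efficiency

Let $S_n=n^{-1/2}\sum_jD(x_j)^\tau U(x_j)^{-1}g_j(\beta_o)$.

**Theorem 2**

*Suppose that* **(X)**, **(K)** *and* **(P1)**–**(P4)** *hold, that $h\to0$, and that $h^p\ge cn^{-\eta}$ for some $c>0$, where*

$$0<\eta<\begin{cases}\min\{\gamma,\ (\alpha-2)/(\alpha-1)\}&\text{for Dirichlet weights},\\ \min\{1/2,\ (\alpha-2)/(\alpha-1)\}&\text{for kernel weights}.\end{cases}$$

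*Then*

$$n^{1/2}(\hat\beta-\beta_o)=-VS_n+o_p(1)\xrightarrow{\mathcal D}N(0,V),\qquad 2\{L(\beta_o)-L(\hat\beta)\}\xrightarrow{\mathcal D}\chi^2_d.$$

For the score estimator the restriction $\eta<\gamma$ disappears.

**Theorem 3**

*Suppose that* **(X)** *and* **(P1)**–**(P4)** *hold and that Dirichlet weights are used. If $h\to0$ and $h^p\ge cn^{-\eta}$ with $0<\eta<(\alpha-2)/(\alpha-1)$, then*

$$n^{1/2}(\check\beta-\beta_o)=-VS_n+o_p(1)\xrightarrow{\mathcal D}N(0,V).$$

*If $G$ is bounded, this holds for every $0<\eta<1$.*

*Remark 1.* The limit does not involve the $e_{ji}$. Each observation lies in about $m$ windows and receives an independent weight in each, so its total weight is close to one.

*Remark 2.* The upper limits for $\eta$ compare as follows.

| Restriction function | Zhang & Gijbels | Kernel weights, theorem 2 | Dirichlet weights |
|---|---|---|---|
| Bounded, Lipschitz | $1/2$ | $1/2$ | $1$ for $\hat\beta$ |
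| Bounded, discontinuous | $1/2$ | $1/2$ | $1$ for $\check\beta$ |
| Lipschitz, $\alpha=8$ | $7/18$ | $1/2$ | $6/7$ for $\hat\beta$ |
| Lipschitz, $\alpha=4$ | not covered | $1/2$ | $2/3$ for $\hat\beta$ |
| Unbounded, discontinuous, $\alpha=6$ | not covered | $1/2$ | $4/5$ for $\check\beta$ |

### 3.2. Sharpness

**Theorem 4**

*Let $h^p=n^{-\eta}$ with $\eta<1$. In each case below there is a model satisfying* **(X)** *and* **(P1)**–**(P4)***, with $k=d=1$ and $Y$ independent of $X$, that has the stated property.*

(*i*) *Let $1/2\le\gamma<\eta$ and use Dirichlet weights. Then $G$ is bounded and has exponent $\gamma$, but $n^{1/2}(\hat\beta-\beta_o)$ is not bounded in probability.*

(*ii*) *Let $\alpha>2$, $\eta>(\alpha-2)/(\alpha-1)$ and use Dirichlet weights. Then $G=Y-\beta$ has $\alpha$ moments, but neither $n^{1/2}(\hat\beta-\beta_o)$ nor $n^{1/2}(\check\beta-\beta_o)$ is bounded in probability.*

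(*iii*) *Use the uniform kernel. Then $G=Y-\beta$ is bounded and, for a constant $c_o>0$,*

$$\hat\beta=\bar y-c_om^{-2}+o_p(n^{-1/2}+m^{-2}),$$

*where $\bar y$ is the sample mean. Hence the conclusion of theorem 2 fails for every $\eta\ge3/4$.*

Part (*i*) shows that the passage from $\hat\beta$ to $\check\beta$ is needed. It is a roughness effect of the type studied by Kim & Pollard (1990). The exponent in (*iii*) is the one found by Sartori (2003) for modified profile likelihoods with many strata.

## 4. Examples

We assume **(X)**, and that $\mathcal B$ is compact with $\beta_o$ in its interior.

*Example 1* (Mean regression). Let $Y=X^\tau\beta_o+e$ and $G=Y-X^\tau\beta$. Suppose that $E(e|X)=0$, that $E(|e|^\alpha|X)$ is bounded, and that $\sigma^2(X)=E(e^2|X)$ is bounded away from zero. The function $\sigma$ need only be measurable. Theorem 2 applies with $\gamma=1$ and $V^{-1}=E\{XX^\tau/\sigma^2(X)\}$. Zhang & Gijbels use six moments to cover $\eta<1/3$. That range now needs $\alpha=5/2$, and with Dirichlet weights six moments cover $\eta<4/5$.

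*Example 2* (Regression quantiles). Let $G=I(Y\le X^\tau\beta)-q$, where $0<q<1$ and $P(e\le0|X)=q$. Suppose that the conditional densities $f_{e|X}$ are uniformly bounded, and that each is continuous and positive at zero. The oscillation of $G$ over a ball of radius $r$ about $\beta$ is at most $I(|Y-X^\tau\beta|\le r|X|)$. Hence **(P4)** holds with $\gamma=1/2$. For every $\eta<1$, $\check\beta$ attains the bound given by $V^{-1}=E\{f_{e|X}(0)^2XX^\tau\}/\{q(1-q)\}$.

*Example 3* (Common mean and median). Stack the two preceding functions with $q=1/2$. Keep both sets of assumptions, and suppose that $U(x)$ is uniformly positive definite. Jumps occur only at bounded values of $Y$, so **(P4)** holds with $\gamma=1/2$, and theorems 2 and 3 apply. This $G$ is both unbounded and discontinuous, a case excluded by condition (P9) of Zhang & Gijbels.

## 5. Discussions

### 5.1. Conditions

Our conditions and those of Zhang & Gijbels are not nested. We drop all continuity in $x$, the linear index, the fourth moment and the pathwise continuity of unbounded $G$. On the other hand, we use compactly supported weights with a common bandwidth, bound the $\alpha$th moment conditionally on $X$, and replace their covering number condition by **(P4)**.

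### 5.2. Conclusions

With Dirichlet weights, the admissible window size for the score estimator is governed by the tails of $G$ alone. For the maximizer it is governed by the tails and the roughness of $G$. Equality in the exponents is not decided here, nor do we treat kernel weights with $1/2\le\eta<3/4$ or infinite dimensional parameters. The powers of $\log n$ were chosen for convenience in the proofs and are not recommendations for finite samples.

## References

Andrews, D. W. K. (1994). Empirical process methods in econometrics. In *Handbook of econometrics* **IV**, 2247–2294. Elsevier, Amsterdam.

Bickel, P. J., Klaassen, C. A. J., Ritov, Y. & Wellner, J. A. (1993). *Efficient and adaptive estimation for semiparametric models*. Johns Hopkins University Press, Baltimore.

Carroll, R. J. (1982). Adapting for heteroscedasticity in linear models. *Ann. Statist.* **10**, 1224–1233.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *J. Econometrics* **34**, 305–334.

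Chen, X. & Pouzo, D. (2009). Efficient estimation of semiparametric conditional moment models with possibly nonsmooth residuals. *J. Econometrics* **152**, 46–60.

Donald, S. G., Imbens, G. W. & Newey, W. K. (2003). Empirical likelihood estimation and consistent tests with conditional moment restrictions. *J. Econometrics* **117**, 55–93.

Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures Algorithms* **24**, 234–248.

Kim, J. & Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* **18**, 191–219.

Kitamura, Y., Tripathi, G. & Ahn, H. (2004). Empirical likelihood-based inference in conditional moment restriction models. *Econometrica* **72**, 1667–1714.

Lavergne, P. & Patilea, V. (2013). Smooth minimum distance estimation and testing with conditional estimating equations: uniform in bandwidth theory. *J. Econometrics* **177**, 47–59.

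LeBlanc, M. & Crowley, J. (1995). Semiparametric regression functionals. *J. Amer. Statist. Assoc.* **90**, 95–105.

Li, Y., Lu, H. & Song, X. (2026). Kernel minimum distance estimation and testing with conditional moment restrictions: a unified framework. arXiv:2607.16605.

Newey, W. K. (1993). Efficient estimation of models with conditional moment restrictions. In *Handbook of statistics* **11**, 419–453. Elsevier, Amsterdam.

Newey, W. K. & Smith, R. J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica* **72**, 219–255.

Newton, M. A. & Raftery, A. E. (1994). Approximate Bayesian inference with the weighted likelihood bootstrap. *J. Roy. Statist. Soc. Ser. B* **56**, 3–48.

Otsu, T. (2008). Conditional empirical likelihood estimation and inference for quantile regression models. *J. Econometrics* **142**, 508–538.

Owen, A. B. (2001). *Empirical likelihood*. Chapman & Hall, Boca Raton.

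Robinson, P. M. (1987). Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form. *Econometrica* **55**, 875–891.

Rubin, D. B. (1981). The Bayesian bootstrap. *Ann. Statist.* **9**, 130–134.

Sartori, N. (2003). Modified profile likelihoods in models with stratum nuisance parameters. *Biometrika* **90**, 533–549.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *Ann. Statist.* **14**, 1139–1151.

Shen, X. & Xu, L. (2026). An improved dimensional growth rate for empirical likelihood. arXiv:2612.22418.

Skovgaard, I. M. (1990). On the density of minimum contrast estimators. *Ann. Statist.* **18**, 779–789.

van der Vaart, A. W. & Wellner, J. A. (1996). *Weak convergence and empirical processes*. Springer, New York.

Zhang, J. & Gijbels, I. (2003). Sieve empirical likelihood and extensions of the generalized least squares. *Scand. J. Statist.* **30**, 1–24.

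## Appendix A. Technical conditions

All suprema are assumed measurable. Let

$$\omega(\beta,r)=\sup\{|G(Y,X,\beta')-G(Y,X,\beta)|:\ \beta'\in\mathcal B,\ |\beta'-\beta|\le r\}.$$

**(X)** $X$ takes values in a compact convex set $\Omega\subset R^p$. It has a Lebesgue density $f$ that is bounded and bounded away from zero on $\Omega$.

**(K)** $K$ is bounded, non-negative and non-increasing on $[0,\infty)$, vanishes on $(1,\infty)$, and satisfies $\int K(|u|)\,du=1$. For Dirichlet weights, $K$ denotes the uniform kernel.

**(P1)** $\mathcal B$ is compact and $\beta_o$ is an interior point. Moreover, $\mu(X,\beta)=0$ almost surely if and only if $\beta=\beta_o$.

**(P2)** For each $x$, $\mu(x,\cdot)$ is differentiable at $\beta_o$. The eigenvalues of $U(x)$ are bounded away from zero uniformly in $x$, and $E\,D^\tau U^{-1}D$ is non-singular.

**(P3)** There are $\alpha>2$ and $F=F(Y,X)\ge1$ such that $\sup_\beta|G(Y,X,\beta)|\le F$ and $\sup_xE(F^\alpha|X=x)<\infty$.

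**(P4)** There are $C$ and $\gamma\in[1/2,1]$ such that, for all $x$, $\beta$ and $r>0$,

$$E\{F^{\alpha-2}\omega(\beta,r)\mid X=x\}\le Cr,\qquad E\{\omega(\beta_o,r)^2\mid X=x\}\le Cr^{2\gamma}.$$

Conditions of this type are familiar from Andrews (1994). If $\alpha\ge3$, the first inequality implies the second with $\gamma=1/2$. If $G$ is bounded, $F$ can be taken constant and $\alpha$ arbitrarily large.

## Appendix B. Proofs

The positive constants $c,C$ may change from line to line, and $n$ is large. We write $a\preceq b$, or $a=\tilde O(b)$, if $|a|\le Cl^Cb$. A quantity, or an event, is *negligible* if it, or its probability, is $O(n^{-A})$ for every $A$.

*Proof of theorem 1.* Put $R=l^4$ and $\epsilon=2l^{-10}$. Write $w_j=e_j/\sum_ie_i$ with independent standard exponential $e_j$. The denominator is independent of the $w_j$ and has mean $N+1$. It therefore suffices to show that $E\{e_0\hat u/(1+\hat u^\tau v_0)\}$ is negligible.

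Let $\phi(u)=\sum_{j\ge1}e_j\log(1+u^\tau v_j)$ for $|u|\le R$, and

$$\mathcal A=\Big\{\Big|\sum_{j\ge1}e_jv_j\Big|\le l^2,\quad H/2\le\sum_{j\ge1}e_jv_jv_j^\tau\le2H\Big\}.$$

By Bernstein's inequality $\mathcal A^c$ is negligible. On $\mathcal A$ the eigenvalues of $-\nabla^2\phi$ lie in $[c,C]$ and the third derivatives of $\phi$ are bounded. Hence, for $|\theta|\le2$, the equation $\nabla\phi(u)+\theta=0$ has a unique solution $u(\theta)$, and $|u(\theta)|\le Cl^2$. Its first two derivatives are bounded, and $\nabla u=(-\nabla^2\phi)^{-1}$ is symmetric. For $|\theta|\le1/R$ define

$$\Phi(\theta)=E[I(\mathcal A)\exp\{-\theta^\tau u(\theta)\}].$$

We first show that $\Phi$ is almost constant.

*Step 1: an integral representation.* We use a smoothed form of the determinant formula for the density of an M-estimator; compare Skovgaard (1990). Fix $A$, let $\sigma=n^{-A}$, and let $\varphi_\sigma$ be the density of $k$ independent $N(0,\sigma^2)$ variables. With $\xi=\nabla\phi(u)+\theta$, set

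$$\Phi_\sigma(\theta)=E\int_{|u|\le R}\exp(-\theta^\tau u+u^\tau\xi/2)\,\varphi_\sigma(\xi)\det\{-\nabla^2\phi(u)\}\,du.$$

Either the determinant vanishes identically or $u\mapsto\xi$ is injective. Changing variables to $\xi$ shows that the inner integral is always at most $\int\exp(1+R|\xi|/2)\varphi_\sigma(\xi)d\xi\le C$. On $\mathcal A$ we have $u=u(\theta-\xi)$ for $|\xi|\le1$, so the inner integral equals $\exp\{-\theta^\tau u(\theta)\}+O(R\sigma)$. Thus $\Phi_\sigma=\Phi+\tilde O(\sigma)$.

Insert $\varphi_\sigma(\xi)=(2\pi)^{-k}\int\exp(\mathrm it^\tau\xi-\sigma^2|t|^2/2)\,dt$. Put $z=u/2-\mathrm it$, so that $u=z+\bar z$; the transpose does not conjugate. Then

$$\Phi_\sigma(\theta)=(2\pi)^{-k}\int_{|u|\le R}\int_{R^k}\exp(-\theta^\tau z-\sigma^2|t|^2/2)\,W(z)\,dt\,du, \tag{4}$$

where $W(z)=E[\exp\{\bar z^\tau\nabla\phi(u)\}\det\{-\nabla^2\phi(u)\}]$.

By the Cauchy–Binet formula the determinant is $\sum_Sd_S^2\prod_{j\in S}e_j(1+u^\tau v_j)^{-2}$. Here $S$ runs over the $k$-subsets of $\{1,\dots,N\}$ and $d_S=\det(v_j:j\in S)$. For $\mathrm{Re}\,a<1$ we have $E\exp(ae_j)=(1-a)^{-1}$ and $Ee_j\exp(ae_j)=(1-a)^{-2}$. Take $a=\bar z^\tau v_j/(1+u^\tau v_j)$, for which $1-a=(1+z^\tau v_j)/(1+u^\tau v_j)$. This gives

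$$W(z)=\sum_SE\left[\frac{d_S^2}{\prod_{j\in S}(1+z^\tau v_j)^2}\right]\prod_{j\notin S}\{1+\bar z^\tau\chi_j(z)\},\qquad\chi_j(z)=E\frac{v_j}{1+z^\tau v_j}. \tag{5}$$

The same calculation at $t=0$ justifies the use of Fubini's theorem in (4).

*Step 2: reduction to a complex ball.* Write $z^\tau v_j=a_j-\mathrm ib_j$, so that $|a_j|\le l^{-6}$. Then

$$|1+\bar z^\tau\chi_j(z)|\le E\frac{1+2a_j}{\{(1+a_j)^2+b_j^2\}^{1/2}}\le E[1+a_j-c\{a_j^2+\min(b_j^2,1)\}].$$

We have $Ea_j=0$ and $\sum Ea_j^2\ge c|u|^2$. Also $\sum E\min(b_j^2,1)\ge c\min(|t|^2,\epsilon^{-2})$, because $|b_j|\le1$ for $|t|\le1/\epsilon$ and the sum is non-decreasing along rays. Hadamard's inequality gives $\sum_SEd_S^2\le(\mathrm{tr}H)^k$. Omitting $k$ factors from the product costs only a constant, so

$$|W(z)|\le C\exp\{-c\min(|z|^2,\epsilon^{-2})\}.$$

The part of (4) outside $B=\{z\in\mathbb C^k:|z|\le R/2\}$ is therefore at most $CR^k\sigma^{-k}\exp(-cl^8)$, which is negligible. On $B$ the factor $\exp(-\sigma^2|t|^2/2)$ may be dropped at a cost of $\tilde O(\sigma^2)$. Hence

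$$\Phi(\theta)=\pi^{-k}\int_B\exp(-\theta^\tau z)W(z)\,dz+\tilde O(\sigma), \tag{6}$$

where $dz$ is Lebesgue measure on $\mathbb C^k$.

*Step 3: rotation.* Fix $z\in B$ and let $\zeta\in\mathbb C$ with $|\zeta|=1$. When $z$ is replaced by $\zeta z$, the last factors in (5) become $1+\bar z^\tau\chi_j(\zeta z)/\zeta$. Since $\chi_j(0)=Ev_j=0$, these extend holomorphically in $\zeta$ to a neighbourhood of the closed unit disc. So does $\exp(-\zeta\theta^\tau z)W(\zeta z)$.

The mean of this function over the unit circle is the value of its extension at $\zeta=0$, which does not involve $\theta$. Lebesgue measure on $B$ is invariant under $z\mapsto\zeta z$, so the integral in (6) does not depend on $\theta$. As $A$ was arbitrary, $\Phi(\theta)-\Phi(0)$ is uniformly negligible. Since $\nabla^2\Phi=\tilde O(1)$, taking difference quotients shows that $\nabla\Phi$ is uniformly negligible on $|\theta|\le1/(2R)$.

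*Step 4: the fixed vector.* Work on $\mathcal A$. For $0\le q\le l^2$ put $\theta=qv_0$ and $a(q)=q+\theta^\tau u(\theta)$. Then $a(0)=0$ and $a'\ge1/2$. If $e_0=a(q)$, the first-order condition shows that $\hat u=u(qv_0)$ and $e_0/(1+\hat u^\tau v_0)=q$. Values $e_0>a(l^2)$ make a negligible contribution.

Integrating over $e_0$, and then by parts, we obtain up to negligible terms

$$\int_0^{l^2}q\,u(qv_0)\exp\{-a(q)\}\,a'(q)\,dq=\int_0^{l^2}\{u(\theta)+\nabla u(\theta)\theta\}\exp\{-q-\theta^\tau u(\theta)\}\,dq.$$

Because $\nabla u$ is symmetric, the first factor on the right is the gradient of $\theta^\tau u(\theta)$. The expectation over $\mathcal A$ is thus $-\int_0^{l^2}\exp(-q)\nabla\Phi(qv_0)\,dq$, which is negligible. The contribution of $\mathcal A^c$ is at most $2RP(\mathcal A^c)$. ∎

Lemmas 1–6 prepare the remaining proofs. They hold for both kinds of weights under the conditions of appendix A, with $h\to0$ and $h^p\ge cn^{-\eta}$ for any $\eta<1$. In particular $s\le n^{-c}$.

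Let $E^*$, $P^*$ and $\|\cdot\|_2$ refer to the conditional law given the design $x_1,\dots,x_n$. Write $\delta=\beta-\beta_o$ and $\delta'=\beta'-\beta_o$. By **(P3)** and **(P4)**, $\mu(x,\cdot)$ is Lipschitz uniformly in $x$, and $D$ and $U$ are bounded.

**Lemma 1**

*Let $\hat f_i=m^{-1}\sum_jK(|x_j-x_i|/h)$ and $c_j=\sum_iw_{ji}$. With probability tending to one,*

$$\hat f_i\ge c\quad\text{and}\quad\#\{j:|x_j-x_i|\le2h\}\le Cm\quad\text{for all } i, \tag{7}$$

*and $\max_jc_j\le C$. For each bounded measurable $\psi$, the averages*

$$n^{-1}\sum_{i,j}w_{ji}|\psi(x_j)-\psi(x_i)|,\qquad n^{-1}\sum_i|\hat f_i-f(x_i)|,\qquad n^{-1}\sum_j|c_j-1|$$

*tend to zero in probability.*

*Proof.* By **(X)**, a ball of small radius $r$ centred in $\Omega$ has probability between $cr^p$ and $Cr^p$. Bernstein's inequality gives (7).

For kernel weights, (7) implies $w_{ji}\le C/m$ and $c_j\le C$. Extend $\psi$ by zero outside $\Omega$. On (7), the first average has mean at most $C\sup_{|u|\le h}\int|\psi(x+u)-\psi(x)|dx\to0$. The second has mean at most $Cs+C\int|K_h*f-f|\to0$, where $K_h=h^{-p}K(|\cdot|/h)$. Finally $c_j=\hat f_j\sum_iw_{ij}/\hat f_i$, so $|c_j-1|\le C\sum_iw_{ij}|\hat f_j-\hat f_i|$. The third limit follows from the first two.

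For Dirichlet weights, $E^*w_{ji}$ is the uniform kernel weight, which gives the first limit. Each $c_j$ is a sum of at most $Cm$ independent terms with $E^*w_{ji}^r\le r!(C/m)^r$. By Bernstein's inequality, $\max_j|c_j-E^*c_j|\preceq s$ outside a negligible event. ∎

From now on the design satisfies (7). Each window meets at most $Cm$ others. Greedy colouring therefore splits the windows into at most $Cm$ classes of disjoint windows, a device used as in Janson (2004). Suppose that $\xi_i$ depends only on the responses and weights of window $i$. Independence within classes and the Cauchy–Schwarz inequality over classes give

$$\Big\|\sum_i(\xi_i-E^*\xi_i)\Big\|_2\le C(nm)^{1/2}\max_i\|\xi_i\|_2. \tag{8}$$

**Lemma 2**

*Let $\xi_j(\cdot)$ be finitely many independent real processes with $\sum_jE\sup\xi_j^2\le\sigma^2$. Suppose that the index set is split into $Q$ cells, on each of which the expected oscillations of the $\xi_j$ add up to at most $\epsilon$. Then $Z=\sup|\sum_j(\xi_j-E\xi_j)|$ satisfies $(EZ^2)^{1/2}\le\epsilon+C\sigma(\log2Q)^{1/2}$. If $|\xi_j|\le b$, then also $P(Z>\epsilon+t)\le2Q\exp\{-t^2/(2\sigma^2+2bt)\}$.*

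*Proof.* On each cell replace $\xi_j$ by its supremum or by its infimum. Then $Z-\epsilon$ is at most the largest of $2Q$ centred sums. Symmetrization and the sub-Gaussian maximal inequality give the first claim, and Bernstein's inequality gives the second. ∎

By **(P4)** we can always take cells of diameter $n^{-10}$. Then $\log Q\le Cl$, and $\epsilon$ is smaller than the other terms that occur.

Put $T=s^{-1}l^{-10}$. Let $F_j$ and $\omega_j(r)$ be the values of $F$ and $\omega(\beta_o,r)$ at the $j$th observation. Call $j$ *large* if $F_j>T$. A tilde on a variable with index $j$ denotes multiplication by $I(F_j\le T)$. With $\bar F_j=\min(F_j,T)$ and $\kappa=\min(1,\alpha-2)$ we have

$$s\bar F_j\le\min\{1,(sF_j)^\kappa\}. \tag{9}$$

Set $\Delta_j(\beta)=g_j(\beta)-g_j(\beta_o)$ and $g_j^t(\beta)=g_j(\beta_o)+t\Delta_j(\beta)$ for $0\le t\le1$.

When $i$ is fixed we write $w_j=w_{ji}$ and sum over $J_i$. Define

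$$\mu_i(\beta)=\sum w_j\mu(x_j,\beta),\qquad U_i=\sum w_jU(x_j),\qquad A_i=\sum w_jg_j(\beta_o),$$

$$\Theta_i=\Big|\sum w_j\tilde g_j(\beta_o)\tilde g_j(\beta_o)^\tau-U_i\Big|+\sum w_j\bar F_j\tilde\omega_j(2\rho)+\rho\sum w_j\bar F_j^3.$$

The weights are *regular* if $\max_jw_j\le s^2l^2$. Let $\mathcal E_i$ be the event that the weights are regular, that $J_i$ has at most $l$ large indices, and that

$$\sup_{\beta\in\mathcal B}\Big|\sum w_j\tilde g_j(\beta)-\mu_i(\beta)\Big|\le sl^2,\qquad\sum w_j\bar F_j^2\le C,\qquad\Theta_i\le1/l. \tag{10}$$

Let $\mathcal E=\bigcap_i\mathcal E_i\cap\{\max_jF_j\le n\}$.

A system of vectors $a=(a_j)$ is *admissible* if it lies in the convex hull of the systems $(\tilde g_j^t(\beta))$ and $(\tilde g_j^t(\beta)-E^*\tilde g_j^t(\beta))$, with $|\delta|\le2\rho$ and $0\le t\le1$. Its multiplier $\lambda(a)$ maximizes $\sum w_j\log(1+\lambda^\tau a_j)$.

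**Lemma 3**

(*i*) *Uniformly in $i$, $\mathcal E_i^c$ is negligible and, given regular weights, $\|\Theta_i\|_2\le n^{-c}$. Moreover, $P^*(\mathcal E)\to1$.*

(*ii*) *On $\mathcal E_i$, admissible systems $a,a'$ have unique multipliers, and*

$$|\lambda(a)|\le C\rho,\qquad\Big|\lambda(a)-U_i^{-1}\sum w_ja_j\Big|\le C\rho\Theta_i,\qquad|\lambda(a)-\lambda(a')|\le C\sum w_j|a_j-a_j'|, \tag{11}$$

$$\Big|\lambda(a)-\lambda(a')-U_i^{-1}\sum w_j(a_j-a_j')\Big|\le C\Theta_i\max_j|a_j-a_j'|. \tag{12}$$

(*iii*) *On $\mathcal E$, for $|\delta|\le2\rho$, the untruncated system $(g_j^t(\beta))$ has a unique multiplier $\lambda$, which is smooth in $t$. It satisfies $|\lambda|\le C\rho$ and $q_j:=w_j/(1+\lambda^\tau g_j^t)\preceq s^2$. Also $L_i(\beta_o)\le Cs^2l^4$.*

*Proof.* (*i*) Irregular Dirichlet weights are negligible, since $P^*(w_j>t)=(1-t)^{|J_i|-1}$. The expected number of large indices in $J_i$ is at most $CmT^{-\alpha}\le n^{-c}$. The probability of more than $l$ of them is thus at most $n^{-cl}$.

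Condition on regular weights. The three sums in $\Theta_i$, the first centred at $U_i$, have means $O(T^{2-\alpha})$, $O(\rho^\gamma)$ and $\tilde O(s^\kappa)$. Their summands are at most $2w_j\bar F_j^2\le2l^{-18}$, so by (9) their variances are $\tilde O(s^\kappa)$. This bounds $\|\Theta_i\|_2$. Bernstein's inequality gives the last two parts of (10) outside a negligible event.

For the first part use lemma 2 with $\sigma^2=Cs^2l^2$ and $b=s$. The truncation bias is $O(T^{1-\alpha})=o(s)$. Finally $P^*(\max F_j>n)\le Cn^{1-\alpha}$.

(*ii*) An admissible system satisfies $|a_j|\le2\bar F_j$, $|a_j-\tilde g_j(\beta_o)|\le\tilde\omega_j(2\rho)+C\rho$ and $|\sum w_ja_j|\le C\rho$. For fixed $C_1$ and $|\lambda|\le C_1\rho$ we have $|\lambda^\tau a_j|\le1/2$ and

$$\sum w_ja_ja_j^\tau(1+\lambda^\tau a_j)^{-r}=U_i+O(\Theta_i),\qquad r=0,1,2. \tag{13}$$

Since $\log(1+v)\le v-v^2/4$ for $|v|\le1/2$, the objective is at most $|\lambda||\sum w_ja_j|-c|\lambda|^2$. If $C_1$ is large, this is below $-\rho^2$ on $|\lambda|=C_1\rho$. Strict concavity gives existence, uniqueness and the first bound in (11). The first-order condition and (13) with $r=1$ give the second.

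Differentiating the first-order condition along the segment from $a'$ to $a$ yields

$$\{U_i+O(\Theta_i)\}\dot\lambda=\sum w_j\dot a_j+O\Big(\rho\sum w_j\bar F_j|\dot a_j|\Big).$$

This gives the third bound and (12).

(*iii*) For $|\lambda|\le1$, the large indices add at most $s^2l^3\log(1+n)\le Cs^2l^4=o(\rho^2)$ to the objective. The argument in (*ii*) therefore still gives a unique interior maximizer with $|\lambda|\le C\rho$. Smoothness follows from the implicit function theorem. At $\beta_o$ the maximum is at most $sl^2|\lambda|-c|\lambda|^2+Cs^2l^4\le Cs^2l^4$.

If $j$ is not large, $q_j\le2w_j$. Since $\sum q_j=\sum w_j$ and $v/(1+v)\le v$ for $v>-1$,

$$\sum_{j\text{ large}}q_j\le\sum_{j\text{ large}}w_j+\lambda^\tau\sum w_j\tilde g_j^t\preceq s^2.\qquad∎$$

**Lemma 4**

*With probability tending to one, $L(\beta)\ge L(\beta_o)+1$ for all $\beta$ with $|\delta|\ge\rho/2$.*

*Proof.* We first show that, with probability tending to one, $n^{-1}\sum_i|\mu_i(\beta)|\ge c|\delta|$ for all $\beta$. Let

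$$\varepsilon(x,r)=\sup_{0<|\delta|\le r}|\mu(x,\beta)-D(x)\delta|/|\delta|.$$

This is bounded and tends to zero with $r$. By lemma 1, for $|\delta|\le r_o$ the average is at least $E|D(X)\delta|-|\delta|\{CE\varepsilon(X,r_o)+o_p(1)\}$. By **(P2)** this suffices if $r_o$ is small. For $|\delta|\ge r_o$, the average converges pointwise to $E|\mu(X,\beta)|>0$. The convergence is uniform, since the functions are equi-Lipschitz on a compact set.

On $\mathcal E$, in a window with no large index, take $\lambda$ of length $sl^2$ in the direction of $\mu_i(\beta)$. From (10) and $\log(1+v)\ge v-v^2$ for $|v|\le1/2$ we get $L_i(\beta)\ge sl^2|\mu_i(\beta)|-Cs^2l^4$. The other windows number $o_p(n)$, and they have $L_i\ge0$ and $|\mu_i(\beta)|\le C|\delta|$. With lemma 3(*iii*),

$$L(\beta)-L(\beta_o)\ge nsl^2(c|\delta|-Csl^2).$$

For $|\delta|\ge\rho/2$ this is at least $cns^2l^5\to\infty$. ∎

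For $\lambda$ and $q_j$ as in lemma 3(*iii*), define

$$\Lambda_i(t,\beta,\beta')=\sum q_j\lambda^\tau\Delta_j(\beta'),\qquad M_i(t,\beta,\beta')=\mu_i(\beta')^\tau U_i^{-1}\{A_i+t\mu_i(\beta)\}.$$

Let $\Lambda$ and $M$ be their sums over $i$. On $\mathcal E$, for $|\delta|\le2\rho$,

$$L(\beta)-L(\beta_o)=\int_0^1\Lambda(t,\beta,\beta)\,dt,\qquad\mathbf e^\tau\Psi(\beta)=l\{\Lambda(1,\beta,\beta+\mathbf e/l)-\Lambda(1,\beta,\beta)\}. \tag{14}$$

The first identity follows by differentiating the maximized objective in $t$.

**Lemma 5**

*There are $\epsilon_n=o_p(1)$, depending only on the design and the weights, and a process $R_n$, such that for $|\delta|,|\delta'|\le2/l$,*

$$|M-\delta'^\tau(n^{1/2}S_n+tnV^{-1}\delta)|\le\epsilon_nn|\delta||\delta'|+|R_n(\beta')|.$$

*Given the design and the weights, $E\sup_{|\delta'|\le r}|R_n(\beta')|\le\epsilon_nn^{1/2}r$ for all $r\le2/l$.*

*Proof.* We may assume $\max c_j\le C$. The quantities

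$$|U_i-U(x_i)|+\sup_{0<|\delta|\le2/l}|\mu_i(\beta)-D(x_i)\delta|/|\delta|$$

are bounded. Their average is $o_p(1)$, by lemma 1 and $E\varepsilon(X,2/l)\to0$. With the law of large numbers this handles the coefficient of $t$.

The remaining error is $R_n(\beta')=\sum_j\pi_j(\beta')^\tau g_j(\beta_o)$, where

$$\pi_j(\beta')=\sum_iw_{ji}U_i^{-1}\mu_i(\beta')-U(x_j)^{-1}D(x_j)\delta'.$$

The $\pi_j$ are equi-Lipschitz. Put $p_j=\sup|\pi_j(\beta')|/|\delta'|$. The preceding bound and lemma 1 with $\psi=U^{-1}D$ give $n^{-1}\sum p_j^2=o_p(1)$.

Symmetrize with random signs, and put $Z_1^2=\sum|g_j(\beta_o)|^2$ and $Z_2^2=\sum p_j^2|g_j(\beta_o)|^2$. In the resulting sub-Gaussian metric, the ball $|\delta'|\le r$ has diameter at most $2rZ_2$ and $v$-covering number at most $(CrZ_1/v)^d$. By Dudley's entropy bound (van der Vaart & Wellner, 1996, corollary 2.2.8), the expected supremum over the signs is at most

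$$C\int_0^{2rZ_2}\{\log(CrZ_1/v)\}^{1/2}dv\le Cr(Z_1Z_2)^{1/2}.$$

The mean of the right side is at most $Crn^{1/2}(n^{-1}\sum p_j^2)^{1/4}$. ∎

**Lemma 6**

*Let $b_n=s^{\alpha-1}$ for Dirichlet weights and $b_n=s^{\alpha-1}+s^2$ for kernel weights. For $n^{-1/2}\le r\le2\rho$ and $n^{-1/2}\le r'\le2/l$,*

$$E^*\big[I(\mathcal E)\sup|\Lambda-M|\big]\preceq n^{1-c}rr'+n^{1/2}s\,r'^\gamma+nr'b_n,$$

*where the supremum is over $0\le t\le1$, $|\delta|\le r$ and $|\delta'|\le r'$.*

*Proof.* Write $\omega_j=\omega_j(r')$. Let $\tilde\Lambda_i$ be $\Lambda_i$ computed from $a_j=\tilde g_j^t(\beta)$ and $\tilde\Delta_j(\beta')$, and put $\lambda=\lambda(a)$.

*Step 1: truncation.* We have $\Lambda_i=\tilde\Lambda_i$ unless $J_i$ has a large index. On $\mathcal E$ both are $\tilde O(s^3\sum_{J_i}\omega_j)$, by lemma 3. By independence and **(P4)**,

$$E^*\{\omega_jI(J_i\text{ has a large index})\}\le Cr'T^{2-\alpha}+Cr'mT^{-\alpha}\preceq r's^{\alpha-2}.$$

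Truncation thus costs $\tilde O(nr's^{\alpha-1})$. It remains to bound the sum of $\xi_i=I(\mathcal E_i)\tilde\Lambda_i-M_i$.

*Step 2: fluctuations.* Put $\Gamma_i(\beta')=\sum w_j\tilde\Delta_j(\beta')-\mu_i(\beta')$. On $\mathcal E_i$,

$$\xi_i=\lambda^\tau\Gamma_i(\beta')+\mu_i(\beta')^\tau\big[\lambda-U_i^{-1}\{A_i+t\mu_i(\beta)\}\big]+\tilde O\Big(s^2\sum w_j\bar F_j\omega_j\Big). \tag{15}$$

Condition on regular weights. The mean of $\Gamma_i(\beta')$ is $O(r'^\gamma T^{-\alpha/2})$, by the Cauchy–Schwarz inequality. Lemma 2 then gives $\|\sup|\Gamma_i|\|_2\preceq sr'^\gamma$. Next,

$$\sum w_ja_j-A_i-t\mu_i(\beta)=t\Gamma_i(\beta)-\sum_{j\text{ large}}w_jg_j(\beta_o).$$

The supremum of this has $L_2$ norm $\tilde O(sr^\gamma+T^{1-\alpha}+sT^{1-\alpha/2})\le sn^{-c}$. By (11) and lemma 3(*i*), the same bound holds on $\mathcal E_i$ for the square bracket in (15). Computing the mean and the variance gives $\|\sum w_j\bar F_j\omega_j\|_2\preceq r'^\gamma$.

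Off $\mathcal E_i$ we have $|\xi_i|\le C(1+|A_i|)$. This is bounded in $L_\alpha$, so its contribution in $L_2$ is negligible. Altogether

$$\|\sup|\xi_i|\|_2\preceq s^2r'^\gamma+n^{-c}sr'.$$

By (11), on $\mathcal E_i$ the function $\tilde\Lambda_i$ is Lipschitz in the vectors $a_j$ and $\tilde\Delta_j(\beta')$, with constant at most $n$. Also $M_i$ is Lipschitz in $(t,\beta,\beta')$ with constant $C(1+|A_i|)$. So lemma 2 applies in each colour class. Summing over the classes as in (8),

$$E^*\sup\Big|\sum_i(\xi_i-E^*\xi_i)\Big|\preceq n^{1/2}sr'^\gamma+n^{1/2-c}r'.$$

The last term is at most $n^{1-c}rr'$.

*Step 3: centring.* It remains to prove that, uniformly in $(t,\beta,\beta')$,

$$|E^*\xi_i|\preceq r'b_n+n^{-c}rr'. \tag{16}$$

Let $\nu_j=E^*a_j=t\mu(x_j,\beta)+O(T^{1-\alpha})$. Put $a_j^o=a_j-\nu_j$, $\lambda^o=\lambda(a^o)$ and

$$\Lambda_i^o=\sum w_j\frac{\tilde\Delta_j(\beta')^\tau\lambda^o}{1+\lambda^{o\tau}a_j^o}.$$

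By (11) and (12), on $\mathcal E_i$,

$$\frac{\lambda}{1+\lambda^\tau a_j}-\frac{\lambda^o}{1+\lambda^{o\tau}a_j^o}=tU_i^{-1}\mu_i(\beta)+\tilde O(s^{\alpha-1}+r\Theta_i+rs\bar F_j).$$

Multiply by $w_j\tilde\Delta_j(\beta')^\tau$, sum over $j$, and take expectations given regular weights. Three bounds are needed.

First, $E^*(\omega_js\bar F_j)\le Cr's^\kappa$, by (9) and **(P4)**. Second, deleting the $j$th summands changes $\Theta_i$ by $\tilde O(s\bar F_j)$ and makes it independent of $y_j$. Hence $\omega_j\Theta_i$ has mean at most $r'n^{-c}$. Third, $\sum w_j\tilde\Delta_j(\beta')$ has mean $\mu_i(\beta')+O(r'T^{2-\alpha})$, while $A_i$ has mean zero.

The factor $I(\mathcal E_i)$ can be removed from polynomially bounded terms at a negligible cost. Therefore

$$E^*\xi_i=E^*\{I(\mathcal E_i)\Lambda_i^o\}+\tilde O(r's^{\alpha-1}+n^{-c}rr').$$

*Step 4: Dirichlet weights.* The vectors $sa_j^o$ are independent and centred, with norm at most $2l^{-10}$. Their covariances are $s^2\{U(x_j)+o(1)\}$ uniformly, and $|J_i|\asymp m$. On $\mathcal E_i$, $\lambda^o/s$ is the $\hat u$ of theorem 1, because $C\rho\le sl^4$. Substitute $s\hat u$ for $\lambda^o$ and remove $I(\mathcal E_i)$. In the $j$th term, condition on $y_j$ and apply theorem 1 with $v_0=sa_j^o$. This shows that $E^*\{I(\mathcal E_i)\Lambda_i^o\}$ is negligible, and (16) follows.

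*Step 5: kernel weights.* Put $\bar a=\sum w_ja_j^o$, $\Sigma=\sum w_ja_j^oa_j^{o\tau}$ and $H=E^*\Sigma=U_i+o(1)$. The first-order condition gives $\bar a=\Sigma\lambda^o+\tilde O(s^2\sum w_j\bar F_j^3)$. Substituting it into itself once, we get on $\mathcal E_i$

$$\frac{\lambda^o}{1+\lambda^{o\tau}a_j^o}=H^{-1}\bar a-H^{-1}(\Sigma-H)H^{-1}\bar a+\tilde O\Big(s|\Sigma-H|^2+s^2\sum_{j'}w_{j'}\bar F_{j'}^3+s^2\bar F_j\Big).$$

Both $\bar a$ and $\Sigma-H$ are sums of independent centred terms, with $w_j\le Cs^2$. Given $y_j$, each term on the right therefore has mean $\tilde O(s^2\bar F_j+s^2\max_{j'}E^*\bar F_{j'}^3)$. By (9), **(P3)** and **(P4)**, $E^*\{I(\mathcal E_i)\Lambda_i^o\}\preceq r's^{1+\kappa}\le r'b_n$. This proves (16). ∎

*Proof of theorem 2.* The assumptions on $\eta$ give $n^{1/2}b_n\le n^{-c}$ and $sn^{(1-\gamma)/2}\le n^{-c}$. With $r'=r$, the bound in lemma 6 is then at most $n^{1-c}r^2$.

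Apply lemmas 5 and 6 to the $O(l)$ radii $r=2^jn^{-1/2}$, capped at $2\rho$. Divide each bound by $nr^2$ and sum. The contributions are $O(\epsilon_n\sum_j2^{-j})$ and $O(ln^{-c})$. By (14), uniformly in $|\delta|\le2\rho$,

$$L(\beta)-L(\beta_o)=n^{1/2}\delta^\tau S_n+\tfrac n2\delta^\tau V^{-1}\delta+o_p(1+n|\delta|^2). \tag{17}$$

Let $\hat\delta=\hat\beta-\beta_o$ and $\delta^*=-n^{-1/2}VS_n$. By lemma 4, both lie within $\rho/2$ of zero with probability tending to one. Comparing the values of (17) at the two points gives

$$n(\hat\delta-\delta^*)^\tau V^{-1}(\hat\delta-\delta^*)=o_p(1+n|\hat\delta|^2).$$

Hence $n^{1/2}(\hat\delta-\delta^*)=o_p(1)$ and $2\{L(\beta_o)-L(\hat\beta)\}=S_n^\tau VS_n+o_p(1)$. Finally $S_n\xrightarrow{\mathcal D}N(0,V^{-1})$. ∎

*Proof of theorem 3.* Take $r'=2/l$. Since $n^{1/2}b_n\le n^{-c}$ and $s\le n^{-c}$, the bound in lemma 6 is at most $n^{1-c}r$, whatever $\gamma$ is. Summing over the same radii gives $\Lambda-M=O_p(n^{-c})(n^{1/2}+n|\delta|)$ uniformly.

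Lemma 5 with radius $2/l$ and the second identity in (14) now give, uniformly in $|\delta|\le2\rho$,

$$\Psi(\beta)=n^{1/2}S_n+nV^{-1}\delta+o_p(n^{1/2}+n|\delta|).$$

By lemma 4, with probability tending to one the ball $|\beta-\hat\beta|\le\rho$ lies in this region and contains $\beta_o+\delta^*$. Thus $|\Psi(\check\beta)|=o_p(n^{1/2})$, and the display yields the result. ∎

*Proof of theorem 4.* In all three models $X$ is uniform on $[0,1]^p$, $\mathcal B=[-1/2,1/2]$, $\beta_o=0$, and $U$ is constant.

(*i*) Let $Y$ be uniform on $[-1,1]$ and $G=\psi(Y-\beta)$, where $\psi(y)=\mathrm{sign}(y)|y|^{\gamma-1/2}$. Then $\mu$ is strictly decreasing in $\beta$, and $D=-1$. Monotonicity of $\psi$ gives $E\omega(\beta,r)\le Cr$. Since $\gamma<1$, scaling gives

$$E\omega(0,r)^2\le\int\{\psi(y+r)-\psi(y-r)\}^2dy=Cr^{2\gamma}.$$

Considering $0<Y<r$ shows that $\mathrm{var}\,\Delta_j(r)\ge cr^{2\gamma}$ for small $r$. No index is large, and we take $\alpha$ so great that $b_n\le1/n$.

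Put $\epsilon=(\eta-\gamma)/4$, $r=n^{-1/2+\epsilon}$, $r_1=n^{-1/2+\epsilon/2}$ and $\sigma=n^{1/2}sr^\gamma$. Then $nr^2\le n^{-c}\sigma$ and $r\le n^{-c}s$. By lemmas 5 and 6,

$$\sup_{|\beta|\le r_1}|L(\beta)-L(0)|=o_p(\sigma). \tag{18}$$

Now take $\beta=\beta'=r$. Both $M$ and, by (16), $\sum E^*\xi_i$ are $o_p(\sigma)$. The last two terms of (15) have $L_2$ norm $\tilde O(sr+s^3r^\gamma)$. Outside a negligible event, Bernstein's inequality gives $\Theta_i\le n^{-c}$ and $\Gamma_i\preceq sr^\gamma+s^2$. There (11) gives $|\lambda-A_i/U|\le sn^{-c}$. It follows from (8) and (14) that

$$L(r)-L(0)=Z/U+o_p(\sigma),\qquad Z=\sum_i(A_i\Gamma_i-E^*A_i\Gamma_i).$$

Given the weights, $\sum A_i\Gamma_i$ is a bilinear form in the centred variables $g_j(0)$ and $\Delta_{j'}-E\Delta_{j'}$. Its coefficients are $c_{jj'}=\sum_iw_{ji}w_{j'i}$, and its variance is at least $U\,\mathrm{var}(\Delta_1)\sum_{j\ne j'}c_{jj'}^2$. For regular weights $\sum_{j\ne j'}c_{jj'}\ge n/2$, and at most $Cnm$ coefficients are non-zero. Hence $E^*Z^2\ge c\sigma^2$.

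On the other hand, $E^*(A_i\Gamma_i)^2\le Cr^{2\gamma}E^*(\sum w_j^2)^2\le Cs^4r^{2\gamma}$. Since $A_i\Gamma_i\preceq s^2$ outside a negligible event, $E^*(A_i\Gamma_i)^4\preceq s^8r^{2\gamma}$. Computing fourth moments in each colour class and adding the $L_4$ norms gives

$$(E^*Z^4)^{1/4}\le C\sigma+\tilde O(\sigma^{1/2})\le C\sigma.$$

Hölder's inequality and $E^*Z=0$ now give $E^*Z^-\ge c\sigma$. By the Paley–Zygmund inequality, $P^*(Z\le-c\sigma)\ge c$. With (18), $\liminf P(|\hat\beta|>r_1)>0$.

(*ii*) Choose $a>\alpha$ and $\epsilon>0$ with $(1-\eta)(1/2+\epsilon)(a-1)<1/2$. Choose $n_1<n_2<\cdots$ so that $z_v=n_v^{(1-\eta)(1/2+\epsilon)}$ satisfies $z_1\ge2$, $z_{v+1}\ge2z_v$ and $z_v\le\log n_{v+1}$. Let $\zeta$ equal $z_v$ with probability $z_v^{-a}$, $v\ge1$, and zero otherwise. Take $Y=\zeta-E\zeta$ and $F=|Y|+1$. The conditions hold with $\gamma=1$.

On $\mathcal E$, the function $L'=\Psi=-\sum_i\lambda_i$ is continuous and increasing on $[-2\rho,2\rho]$.

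Let $n=n_v$. Then $j$ is large exactly when $\zeta_j\ge z_v=m^{1/2+\epsilon}$. Put $b=E\{YI(\zeta\ge z_v)\}\asymp z_v^{1-a}$, so that $n^{-1/2+c}\le b\le s$. At $\beta=-b/2$ and $t=1$, the truncated residuals have a common mean $\nu\in[-b,-b/2]$.

In the notation of lemma 6, $\lambda^o=\sum w_j\lambda^o/(1+\lambda^oa_j^o)$. The argument of its step 4 therefore shows that $E^*\{I(\mathcal E_i)\lambda^o\}$ is negligible. By (12), the truncated multiplier times $I(\mathcal E_i)$ has mean at most $-cb$. By (8), the sum of these variables has standard deviation $\tilde O(n^{1/2})=o(nb)$. Undoing the truncation changes the sum, on $\mathcal E$, by $\tilde O(nsmz_v^{-a})=o(nb)$ in mean absolute value.

So, with probability tending to one, $L'=\Psi\ge cnb$ on $[-b/2,2\rho]$. Since $nb^2\to\infty$, lemma 4 forces $\hat\beta\le-b/4$. Lemma 4 also shows that $\Psi$ has a zero within $\rho$ of $\hat\beta$, and hence $\check\beta\le-b/2$. As $n^{1/2}b\to\infty$, the claim follows.

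(*iii*) Let $3^{1/2}Y$ take the values $1,-2,3$ with probabilities $1/2,2/5,1/10$. Write $\mu_r=EY^r$, so that $\mu_1=\mu_3=0$, $\mu_2=1$ and $\mu_5>0$. Let $m_r$ be the sample moments in window $i$, $d_r=m_r-\mu_r$ and $N_i=|J_i|$.

Outside a negligible event, $d_r\preceq s$ for $r\le5$, and $\lambda=\lambda_i(0)$ solves

$$m_1=m_2\lambda-m_3\lambda^2+m_4\lambda^3-m_5\lambda^4+\tilde O(s^5).$$

Inverting gives $\lambda_i(0)=P_i+\tilde O(s^5)$, where

$$P_i=d_1(1-d_2+d_2^2-d_2^3)+d_1^2d_3(1-3d_2)-d_1^3(\mu_4+d_4-4\mu_4d_2)+\mu_5d_1^4.$$

Up to $O(s^6)$, the terms $d_1d_2^2$, $d_1^2d_3$, $-3d_1^2d_2d_3$, $-d_1^3d_4$ and $\mu_5d_1^4$ have means equal to $\mu_5N_i^{-2}$ times $1,1,-3,-3$ and $3$. The other terms have mean $O(s^6)$. Thus $E^*P_i=-\mu_5N_i^{-2}+O(s^6)$.

Since $\|P_i-d_1\|_2\le Cs^2$, (8) and lemma 1 give

$$\bar\lambda:=n^{-1}\sum_i\lambda_i(0)=\bar y-c_om^{-2}+o_p(n^{-1/2}+m^{-2}).$$

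Here $c_o$ is $\mu_5$ divided by the squared volume of the unit ball in $R^p$.

By (12), $\lambda_i(\beta)=\lambda_i(0)-\beta\{1+O(1/l)\}$ on $\mathcal E$. Hence $L(\beta)-L(0)=-n\bar\lambda\beta+n\beta^2\{1/2+o(1)\}$ uniformly in $|\beta|\le2\rho$. With lemma 4, comparison of $L(\hat\beta)$ and $L(\bar\lambda)$ gives $\hat\beta=\bar\lambda+o_p(|\bar\lambda|+n^{-1/2})$. ∎
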